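# On the Auxiliary Ball in the Constrained Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone variational inequalities (VIs) with functional constraints, the known guarantees of order $T^{-1/2}$ for the constrained gradient method (CGM) use an auxiliary ball that confines the iterates. The ball has been regarded as a convenience of the analysis, and it was recently removed for strongly monotone problems. We show that for monotone problems it changes the worst-case rate. Without it, the best rate over predetermined step sizes and averaging weights is $\Theta(T^{-1/3})$, and a Minty gap of $\gamma$ costs a constraint violation of $\Theta(1/(\gamma^2T))$. A step size that depends on the current velocity restores the rate $\mathcal O(T^{-1/2})$ with no ball, no logarithm and no knowledge of problem constants. The lower bound rests on a theorem that realizes prescribed sequences as CGM trajectories. The same theorem shows that the logarithms in the feasibility bounds of Zhou, Chen, Ma and Yang are attained.

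**Mathematics Subject Classification:** 90C25, 90C33, 65K15

## 1 Introduction

The constrained gradient method of Muehlebach and Jordan [MJ22] was extended in [ZHM25] to the problem of finding $x^*\in\mathcal C$ such that

$$
\langle F(x^*),x^*-x\rangle\le0\quad\forall x\in\mathcal C:=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i\in[m]\},\tag{1}
$$

where $F$ is monotone and each $g_i$ is smooth and convex. The method linearizes only the violated constraints, which gives the velocity polytope

$$
V_\alpha(x)=\{v\mid \alpha g_i(x)+\langle\nabla g_i(x),v\rangle\le0\ \text{ for all $i$ with } g_i(x)>0\}.
$$

It then takes the step

$$
x^{t+1}=x^t+\eta_tv^t,\qquad v^t=\operatorname*{arg\,min}_{v\in V_{\alpha_t}(x^t)}\|v+F(x^t)\|^2.\tag{2}
$$

The attraction of CGM is that it avoids projections onto $\mathcal C$ and admits error bounds free of Lagrange multipliers.

For monotone problems, these bounds are proved for modified versions of (2). Kolev, Martius and Muehlebach [KMM23] and Zhang, He and Muehlebach [ZHM25] assume $\mathcal C\subseteq\mathcal B(0,\widehat D)$ and add the redundant constraint $\|x\|^2\le\widehat D^2$. In [ZHM25] this gives the rate $\mathcal O(T^{-1/2})$, and the extra constraint is described as a simplification of the analysis that implementations omit. Zhou, Chen, Ma and Yang [ZCMY25] removed the ball in two of three settings.

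> **Results adapted from [ZCMY25].**
>
> (a) For $F=\nabla f$ with $f$ smooth and $\mu$-strongly convex of condition number $\kappa$, take $\alpha=\mu$ and either $\eta_t=1/(\mu(t+\kappa))$ or $\eta_t=\log T/(\mu T)$. With no ball, the gap is $\mathcal O(1/T)$ and the violation is $\mathcal O(\log T/T)$.
>
> (b) For $F$ that is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz, the same rates hold for a weighted average, with $\alpha=\mu$ and $\eta_t=1/(\mu(t+8\kappa^2))$.
>
> (c) For monotone $F$ with $\|F\|\le L_F$, add the constraint $\|x\|^2\le D_T^2$, where $D_T=D_0+\log(T+1)$ and $D_0\ge\max\{1,\|x^0\|,\operatorname{dist}(0,\mathcal C)\}$. Take $\alpha=L_F/D_T$ and $\eta=\sqrt{D_T/T}/(10L_F)$. At the averaged iterate, the violation and the gap restricted to the ball are $\mathcal O(\log^{3/2}T/\sqrt T)$.

They also show that in (c) a ball of fixed radius can exclude the solution. This leaves open what happens with no ball at all.

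More recently, Yao, Jolaoso, Shehu and Yao [YJSY26] obtained violation $\mathcal O(1/T)$ for strongly monotone VIs by taking $\alpha=2\mu$. Their method projects onto a ball and caps the velocity. They also give query lower bounds, and a feasibility floor for non-adaptive methods that lack problem parameters. In our lower bound, by contrast, the step sizes may depend on $T$ and on all problem constants.

**Motivation and contributions.** We ask whether the ball is an artifact of the proofs, and what the rate of (2) is without it.

1. We give two inequalities that every CGM trajectory satisfies. We prove that, under nondegeneracy conditions, every sequence satisfying them is a CGM trajectory (Theorem 3.1).
2. We determine the worst-case rate of (2) with predetermined parameters. It is $\Theta(T^{-1/3})$, and we find the whole trade-off between gap and violation (Corollary 4.1). With steps of order $T^{-1/2}$, the violation can be of constant order for a linear objective and one constraint in the plane (Theorem 4.3).
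3. We show that the step size $\eta_t=T^{-1/2}/(1+\|v^t\|^2)$ gives the rate $\mathcal O(T^{-1/2})$ without a ball (Theorem 5.1). Compared with (c), this removes the logarithm and the inputs $L_F$ and $D_0$. The gap bound covers a region of radius of order $T^{1/4}$ instead of $\log T$.
4. We show that the violation bounds in (a), (b) and (c) are sharp for those algorithms, including the powers of $\log T$ (Corollary 6.1).

Prescribing a trajectory and then fitting a problem to it is the approach of performance estimation [DT14, THG17]. Using one new coordinate per iteration goes back to [NY83]. The order $T^{-1/2}$ is already attained by switching methods, which originate in [P67] and have been run with steps inversely proportional to a squared gradient norm [BDGST18, ASAA26]. We borrow this normalization. The new point in item 3 is that it can replace the ball in CGM.

**Organization.** Section 2 contains notation and two lemmas. Section 3 proves the realization theorem. Sections 4 and 5 treat predetermined and normalized step sizes. Section 6 proves the sharpness results, and Section 7 concludes.

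## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $[s]_+=\max\{s,0\}$. The closed ball is $\mathcal B(x,R)$, and $\mathbf e_j$ is a standard basis vector. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The Huber function is $\psi(s)=s^2/2$ for $|s|\le1$ and $\psi(s)=|s|-1/2$ otherwise. The map $u\mapsto\psi(\|u\|)$ is convex, $1$-Lipschitz and $1$-smooth. Throughout, $\eta_t,\alpha_t>0$ and

$$\theta_t:=\alpha_t\eta_t\le1,$$

as in (a)–(c). Unless a ball is mentioned, CGM means iteration (2).

**Assumption 1.** The operator $F$ is continuous and monotone with $\|F\|\le L_F$ on $\mathbb R^n$. Each $g_i$ is convex, $L_g$-Lipschitz and $\ell_g$-smooth. The set $\mathcal C$ is nonempty.

This is the assumption under which (c) is proved.

**Optimality measures.** The Minty gap and the constraint violation are

$$\mathcal G(z)=\sup_{x\in\mathcal C}\langle F(x),z-x\rangle,\qquad \mathcal V(z)=\max_i\,[g_i(z)]_+ .$$

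When $\mathcal C$ may be unbounded, we bound $\langle F(x),z-x\rangle$ in terms of the distance from $x\in\mathcal C$ to the starting point.

For worst-case statements, $\mathcal P$ denotes the class of problems, with any $n$ and $m$, that satisfy Assumption 1 with $L_F=L_g=\ell_g=1$ and have $x^0=0\in\mathcal C\subseteq\mathcal B(0,1)$. With the auxiliary ball, CGM has rate $\mathcal O(T^{-1/2})$ uniformly on $\mathcal P$ [ZHM25, Thm. 1].

**Useful lemmas.** Let $p^t:=-F(x^t)-v^t$. The next two lemmas refine estimates from [KMM23, ZHM25, ZCMY25]. The refinement we need is the negative multiple of $\|v^t\|^2$ in (4).

**Lemma 2.1.** For every $x\in\mathcal C$,

$$0\le-\langle p^t,v^t\rangle\le\alpha_t\langle p^t,x^t-x\rangle.\tag{3}$$

*Proof.* Since $v^t$ is a projection, $\langle p^t,v-v^t\rangle\le0$ for all $v\in V_{\alpha_t}(x^t)$. This polytope contains $2v^t$, because $\langle\nabla g_i(x^t),v^t\rangle<0$ for each violated constraint. It contains $\alpha_t(x-x^t)$ by convexity. These two choices of $v$ give (3). $\square$

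**Lemma 2.2.** Under Assumption 1, for every $x\in\mathcal C$,

$$
\eta_t\langle F(x^t),x^t-x\rangle\le\tfrac12\|x^t-x\|^2-\tfrac12\|x^{t+1}-x\|^2+\min\Big\{\frac{\eta_t^2L_F^2}{2},\ \frac{\eta_t}{\alpha_t}\Big(L_F^2-\frac{\|v^t\|^2}{4}\Big)\Big\},\tag{4}
$$

$$
\|x^{t+1}-x\|\le\|x^t-x\|+\eta_tL_F,\qquad\|v^t\|\le\alpha_t\|x^t-x\|+L_F.\tag{5}
$$

Moreover, for every $i$,

$$
g_i(x^{t+1})\le\begin{cases}L_g\eta_t\|v^t\|&\text{if }g_i(x^t)\le0,\\[2pt](1-\theta_t)g_i(x^t)+\frac{\ell_g}{2}\eta_t^2\|v^t\|^2&\text{if }g_i(x^t)>0.\end{cases}\tag{6}
$$

*Proof.* Put $e=-\langle p^t,v^t\rangle=\|v^t\|^2+\langle F(x^t),v^t\rangle\ge0$. Expanding $\|x^{t+1}-x\|^2$ and using (3) gives (4) with the minimum replaced by $\frac{\eta_t^2}{2}\|v^t\|^2-\frac{\eta_t}{\alpha_t}e$. Since $\eta_t^2\le\eta_t/\alpha_t$, this quantity is at most both $\eta_t^2N$ and $\frac{\eta_t}{\alpha_t}N$, where

$$N=\tfrac12\|v^t\|^2-e\le L_F\|v^t\|-\tfrac12\|v^t\|^2\le\min\big\{\tfrac12L_F^2,\ L_F^2-\tfrac14\|v^t\|^2\big\}.$$

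This proves (4).

The first entry of the minimum and the Cauchy–Schwarz inequality give the first part of (5). For the second part, the projection of $0$ onto $V_{\alpha_t}(x^t)$ has norm at most $\alpha_t\|x-x^t\|$, and it lies within $L_F$ of $v^t$ by nonexpansiveness.

The first case of (6) follows from Lipschitz continuity. The second follows from smoothness and $v^t\in V_{\alpha_t}(x^t)$. $\square$

## 3 Trajectories of CGM

We now prove a converse to Lemma 2.1. It allows one constraint $g_0$ to be chosen in advance. Later, $g_0$ will be the constraint whose violation we measure.

**Theorem 3.1 (Realization).** Let $T\ge3$, let $F:\mathbb R^n\to\mathbb R^n$ be any map, and fix the parameters $\eta_t,\alpha_t$. Let $x^0=0$, and let $x^1,\dots,x^T$ be linearly independent with $x^1=-\eta_0F(0)$. Define $v^t=(x^{t+1}-x^t)/\eta_t$ and $p^t=-F(x^t)-v^t$. Let $g_0$ be convex, $1$-Lipschitz and $1$-smooth with $g_0(0)\le0$. Suppose that for all $t\in[T-1]$,

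$$0<-\langle p^t,v^t\rangle\le\alpha_t\langle p^t,x^t\rangle,\tag{7}$$

$$\alpha_tg_0(x^t)+\langle\nabla g_0(x^t),v^t\rangle\le0.\tag{8}$$

Then there are convex, $1$-Lipschitz and $1$-smooth functions $g_1,\dots,g_{T-1}$ such that the feasible set of $g_0,\dots,g_{T-1}$ satisfies $0\in\mathcal C\subseteq\mathcal B(0,1)$, and CGM started at $0$ generates $x^1,\dots,x^T$.

*Proof.* Extend $x^1,\dots,x^T$ to a basis of $\mathbb R^n$, with coordinate functionals $\xi_1,\dots,\xi_n$. For $t\in[T-1]$ and a large $M>0$, define

$$A_t(x)=\langle p^t,\,x-x^t-v^t/\alpha_t\rangle,\qquad g_t(x)=A_t(x)+M\sum_{j\in[n]\setminus\{t\}}\psi(\xi_j(x)).$$

These functions are convex, Lipschitz and smooth. By (7), $g_t(0)=A_t(0)\le0$. Hence $0\in\mathcal C$, and the first CGM step produces $x^1$.

Fix $s\in[T-1]$. At $x^s$, the Huber terms of $g_s$ vanish together with their gradients. Thus $g_s(x^s)=-\langle p^s,v^s\rangle/\alpha_s>0$ and $\nabla g_s(x^s)=p^s$. The constraint $g_s$ therefore contributes the inequality $\langle p^s,v-v^s\rangle\le0$ to $V_{\alpha_s}(x^s)$.

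For $t\ne s$, only the Huber term $j=s$ of $g_t$ has a nonzero value or gradient at $x^s$. Since $\xi_s(x^s)=1$ and $\xi_s(v^s)=-1/\eta_s$,

$$\alpha_sg_t(x^s)+\langle\nabla g_t(x^s),v^s\rangle=\alpha_sA_t(x^s)+\langle p^t,v^s\rangle-\frac{M}{\eta_s}\Big(1-\frac{\theta_s}{2}\Big).$$

For large $M$, this is negative for all pairs $s\neq t$. Together with (8), we obtain

$$v^s\in V_{\alpha_s}(x^s)\subseteq\{v\mid\langle p^s,v-v^s\rangle\le0\}.$$

Hence $v^s$ is the projection of $v^s+p^s=-F(x^s)$ onto $V_{\alpha_s}(x^s)$, as required.

Next, $g_1+g_2\ge A_1+A_2+M\sum_{j\in[n]}\psi\circ\xi_j$, which is positive on the unit sphere for large $M$. Since $\mathcal C$ is convex and contains $0$, it lies in $\mathcal B(0,1)$. Finally, multiply $g_1,\dots,g_{T-1}$ by a small positive constant to make them $1$-Lipschitz and $1$-smooth. This changes neither $\mathcal C$ nor the velocity polytopes. $\square$

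## 4 CGM with Predetermined Step Sizes

We begin with the upper bound.

**Theorem 4.1 (Convergence Rates).** Under Assumption 1, run CGM with constant parameters $\eta,\alpha$ from any $x^0$. Let $\bar x^T=\frac1T\sum_{t=0}^{T-1}x^t$ and $\rho=\operatorname{dist}(x^0,\mathcal C)+L_F\eta T$. Then

$$\langle F(x),\bar x^T-x\rangle\le\frac{\|x^0-x\|^2}{2\eta T}+\frac{\eta L_F^2}{2}\qquad\forall x\in\mathcal C,$$

$$\mathcal V(\bar x^T)\le\frac{\mathcal V(x^0)}{\alpha\eta T}+L_g\eta(\alpha\rho+L_F)+\ell_g\Big(\frac{\rho^2}{T}+\frac{2\eta L_F^2}{\alpha}\Big).$$

For $\alpha=1$ and $\eta=T^{-2/3}$, both bounds are $\mathcal O(T^{-1/3})$.

*Proof.* The first bound follows from monotonicity by summing (4) with the first entry of the minimum.

Let $x^\circ$ be the projection of $x^0$ onto $\mathcal C$, and let $D=\|x^0-x^\circ\|$. By (5), $\|x^t-x^\circ\|\le D+L_F\eta t\le\rho$ and $\|v^t\|\le\alpha\rho+L_F$. Summing (4) at $x^\circ$ with the second entry of the minimum gives

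$$\frac{\eta}{4\alpha}\sum_{t<T}\|v^t\|^2\le\frac{D^2}{2}+\eta L_F\sum_{t<T}(D+L_F\eta t)+\frac{\eta TL_F^2}{\alpha}\le\frac{\rho^2}{2}+\frac{\eta TL_F^2}{\alpha}.$$

Fix $i$, and put $\theta=\alpha\eta$, $\beta=L_g\eta(\alpha\rho+L_F)$ and $y_t=[g_i(x^t)-\beta]_+$. In both cases of (6), $y_{t+1}\le(1-\theta)y_t+\frac{\ell_g}{2}\eta^2\|v^t\|^2$. Summation yields

$$\theta\sum_{t<T}y_t\le\mathcal V(x^0)+\theta\ell_g\big(\rho^2+2\eta TL_F^2/\alpha\big).$$

By convexity, $g_i(\bar x^T)\le\beta+\frac1T\sum_{t<T}y_t$, which proves the second bound. $\square$

The term $\ell_g\rho^2/T$ does not vanish when $\eta\asymp T^{-1/2}$. We show that varying the parameters or changing the averaging cannot remove it.

A *schedule* consists of $\eta_t\in(0,1]$ and $\alpha_t\in(0,1/\eta_t]$ for $0\le t<T$, together with weights $w_0,\dots,w_T\ge0$ that sum to one. Its output is $\hat x=\sum_tw_tx^t$. A schedule may depend on $T$, but not on the problem in $\mathcal P$. The condition $\eta_t\le1$ says that an unconstrained step is no longer than the radius of the ball containing $\mathcal C$.

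Put $\tau_t=\sum_{s=1}^{t-1}\eta_s$, so that $\tau_0=\tau_1=0$. Let $H$ be a weighted median of these numbers: each of the sets $\{t\mid\tau_t\le H\}$ and $\{t\mid\tau_t\ge H\}$ has weight at least $1/2$.

**Theorem 4.2 (Lower Bound).** Let $T\ge3$. For every schedule:

(i) some problem in $\mathcal P$ has $\mathcal G(\hat x)\ge\dfrac{1}{32(H+1)}$;

(ii) some problem in $\mathcal P$, with $F$ constant, has $\mathcal V(\hat x)\ge\dfrac{1}{2048}\min\Big\{\dfrac{H^2}{T},1\Big\}$.

*Proof.* (i) Let $\mathcal C=[-1,1]$, described by $\pm x-1\le0$. Put $\delta=1/(4(H+1))$ and $F(x)=\delta\psi'((x-1)/\delta)$. The iterates remain in $[0,1]$ and satisfy $x^{t+1}=x^t+\eta_t\min\{\delta,1-x^t\}$. Thus $x^t\le\delta(1+\tau_t)\le1/4$ whenever $\tau_t\le H$. It follows that $\hat x\le5/8$, and so $\mathcal G(\hat x)\ge F(3/4)(\hat x-3/4)\ge\delta/8$.

(ii) We may assume $H>0$. Set

$$K=\min\{H,\sqrt T\},\qquad\varepsilon=\frac{K}{64T}\le\frac1{64},\qquad G=\frac{\varepsilon K}{2}\le\frac1{128},\qquad r=\sqrt{5G/8}.$$

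Write $x=(h,a,u)\in\mathbb R\times\mathbb R\times\mathbb R^T$, let $o=r\mathbf e_T$, and define

$$F\equiv(-1,0,0),\qquad g_0(x)=\tfrac12\big(a+\psi(\|u-o\|)-r^2/2\big).$$

The function $g_0$ is convex, $1$-Lipschitz and $1$-smooth, with $g_0(0)=0$. In the trajectory below, $h$ drifts away from the origin while $u$ moves on a small sphere. The curvature of $g_0$ converts the motion of $u$ into growth of $a$.

*Step 1: the trajectory.* Let $x^0=0$ and $x^1=(\eta_0,0,0)$. For $t\ge1$ we maintain

$$h^t>0,\qquad0\le a^t\le\min\{G,2\varepsilon h^t\},\qquad\|u^t-o\|=r,\qquad u^t\perp\mathbf e_t,\dots,\mathbf e_{T-1}.\tag{9}$$

Fix $t\in[T-1]$ and drop the index $t$ from $h,a,u,\eta,\theta$. Define

$$c=\eta+\theta h/2,\qquad q=\min\{\varepsilon c,\ c^2/16,\ G-(1-\theta)a\}\in(0,G],$$

$$\Delta a=q-\theta a,\qquad\Delta u=-\frac{q}{r^2}(u-o)+\sqrt{2q-q^2/r^2}\;\mathbf e_t.$$

The square root is positive because $0<q<2r^2$. Direct computation gives

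$$\|u+\Delta u-o\|=r,\qquad\|\Delta u\|^2=2q,\qquad\langle u-o,\Delta u\rangle=-q.$$

Since $|\langle o,\Delta u\rangle|\le q$, we also have $\langle u,\Delta u\rangle\le0$.

By (9), both $q$ and $\theta a$ lie in $[0,\min\{4\varepsilon c,G\}]$, and hence so does $|\Delta a|$. Therefore $Q:=2q+(\Delta a)^2$ satisfies

$$Q\le c^2/8+16\varepsilon^2c^2\le c^2/4,\qquad Q\le2\varepsilon c+4\varepsilon Gc\le3\varepsilon c.$$

So there is $\sigma\in(0,c/2]$ with $\sigma(c-\sigma)=Q$, and $\sigma\le2Q/c\le6\varepsilon$. Define

$$x^{t+1}=(h+\eta-\sigma,\ a+\Delta a,\ u+\Delta u).$$

Then $h^{t+1}\ge(1-\theta/4)h+\eta/2>0$ and $0\le a^{t+1}\le G$. Also,

$$a^{t+1}\le2\varepsilon(1-\theta)h+\varepsilon c=2\varepsilon\big((1-3\theta/4)h+\eta/2\big)\le2\varepsilon h^{t+1}.$$

Thus (9) is preserved.

*Step 2: realization.* We have $\eta v^t=(\eta-\sigma,\Delta a,\Delta u)$ and $\eta p^t=(\sigma,-\Delta a,-\Delta u)$. Consequently,

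$$-\eta^2\langle p^t,v^t\rangle=Q-\sigma(\eta-\sigma)=\theta\sigma h/2>0,$$

$$\eta^2\alpha_t\langle p^t,x^t\rangle=\theta\big(\sigma h-a\Delta a-\langle u,\Delta u\rangle\big)\ge\theta(\sigma h-aq).$$

Now $2q\le Q\le\sigma c$ and $ac\le a+ah/2\le(2\varepsilon+G/2)h\le h$. Hence $aq\le\sigma h/2$, which proves (7). Condition (8) holds because

$$2\eta\big(\alpha_tg_0(x^t)+\langle\nabla g_0(x^t),v^t\rangle\big)=\theta a+\Delta a-q=0.$$

The points $x^1,\dots,x^T$ are linearly independent, since $x^1\ne0$ and $x^{t+1}$ is the first with a nonzero $\mathbf e_t$-component. By Theorem 3.1, they are the CGM iterates of a problem in $\mathcal P$ that has $g_0$ among its constraints.

*Step 3: the violation.* We claim that for $1\le t\le T$,

$$a^t\ge b_t:=\min\{G,\varepsilon\tau_t/2\}-4\varepsilon^2t.$$

This holds for $t=1$. Assume it at $t$. Since $\sigma\le6\varepsilon$ at every step, $h^t\ge\tau_t-6\varepsilon t$, and so $\varepsilon h^t/2\ge b_t$. If the third entry attains the minimum defining $q$, then $a^{t+1}=G\ge b_{t+1}$. Otherwise $q\ge\varepsilon c-4\varepsilon^2$, because $(c/4-2\varepsilon)^2\ge0$. In that case,

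$$a^{t+1}\ge(1-\theta)a^t+\theta\,\frac{\varepsilon h^t}{2}+\varepsilon\eta-4\varepsilon^2\ge b_t+\varepsilon\eta-4\varepsilon^2\ge b_{t+1}.$$

This proves the claim.

As $4\varepsilon^2T=G/8$, we get $a^t\ge7G/8$ whenever $\tau_t\ge H$. All other $a^t$ are nonnegative. Therefore

$$g_0(\hat x)\ge\frac12\Big(\frac{7G}{16}-\frac{5G}{16}\Big)=\frac{K^2}{2048\,T}.\qquad\square$$

**Corollary 4.1 (Optimal Trade-off).** For $T\ge3$,

$$\frac{T^{-1/3}}{2048}\le\inf_{\text{schedules}}\ \sup_{\mathcal P}\ \max\{\mathcal G(\hat x),\mathcal V(\hat x)\}\le5\,T^{-1/3}.$$

Moreover, let $T^{-1/2}\le\gamma\le1/64$. Among schedules that guarantee $\mathcal G(\hat x)\le\gamma$ on $\mathcal P$, the best worst-case violation is $\Theta(1/(\gamma^2T))$.

*Proof.* For $T^{-1/2}\le\gamma\le1$, apply Theorem 4.1 with $\alpha=1$ and $\eta=1/(\gamma T)$. It gives $\mathcal G\le\gamma$ and $\mathcal V\le5/(\gamma^2T)$. Taking $\gamma=T^{-1/3}$ proves the displayed upper bound. For the lower bound, use Theorem 4.2(i) if $H\le T^{1/3}$, and Theorem 4.2(ii) otherwise.

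If a schedule guarantees a gap of $\gamma\le1/64$, then part (i) forces $H\ge1/(64\gamma)$. Part (ii) then gives a violation of at least $2^{-23}/(\gamma^2T)$. $\square$

Both operators in Theorem 4.2 are gradients of smooth convex functions, so the lower bound already holds for minimization. The construction in part (ii) uses about $T$ variables and constraints. For constant parameters, two variables and one constraint suffice to produce a violation of the same order.

**Theorem 4.3 (A Planar Example).** Let $T\ge2$, let $\eta,\alpha$ be constant, and put $\varepsilon=\min\{\eta/100,\ 1/(4\eta T)\}$. Consider

$$\min_{(h,u)\in\mathbb R^2}\ -h\quad\text{subject to}\quad g(h,u):=\varepsilon h+\psi(u)\le0,$$

whose unique solution is the origin. There is a starting point with $\|x^0\|\le T^{-1/2}$ for which $h^t\ge0.9\,\eta t$ for all $t\le T$, and

$$g(\bar x^T)\ge\min\{\eta^2T,25\}/450.$$

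*Proof.* We use the interval-covering argument of one-dimensional dynamics [LY75]. Start at $(0,u^0)$, and set

$$c_t=\varepsilon(\theta h^t+\eta),\qquad\omega_t=(-1)^tu^t/\sqrt{c_t},\qquad W=[1/3,\sqrt2].$$

Suppose that $t<T$, $0\le h^t\le\eta t$ and $\omega_t\in W$. Then $(u^t)^2\le2\varepsilon\eta T\le1$ and $g(x^t)>0$. Solving (2) gives

$$h^{t+1}=h^t+\eta-\varepsilon\lambda_t,\qquad u^{t+1}=(1-\lambda_t)u^t,\qquad\lambda_t=\frac{1+\theta\omega_t^2/2}{\varepsilon^2/c_t+\omega_t^2}.$$

Since $0<\lambda_t<10$, we have $0.9\,\eta\le h^{t+1}-h^t\le\eta$ and $c_t\le c_{t+1}\le2c_t$. Furthermore, $\varepsilon^2/c_t\le1/100$ and

$$\omega_{t+1}=(\lambda_t-1)\,\omega_t\sqrt{c_t/c_{t+1}}.$$

If $\omega_t=1/3$, then $\lambda_t>8$, and so $\omega_{t+1}>7/(3\sqrt2)>\sqrt2$. If $\omega_t=\sqrt2$, then $\lambda_t<1$, and so $\omega_{t+1}<0$.

Regard the iterates as functions of $u^0$, and let $J_0=\sqrt{\varepsilon\eta}\,W$. Suppose $J_t$ is a compact interval on which $x^0,\dots,x^t$ are continuous and $\omega_0,\dots,\omega_t\in W$, with $\omega_t(J_t)=W$. By the preceding paragraph, $\omega_{t+1}$ is continuous on $J_t$ and its range contains $W$. Hence it maps some compact subinterval $J_{t+1}$ onto $W$.

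Take $u^0\in J_T$. Then $|u^0|\le\sqrt{2\varepsilon\eta}\le T^{-1/2}$ and $h^t\ge0.9\,\eta t$. Finally, $g(\bar x^T)\ge0.45\,\varepsilon\eta(T-1)\ge\min\{\eta^2T,25\}/450$. $\square$

In this example, holding the iterate at the solution requires the multiplier $1/\varepsilon\ge100/\eta$. The oscillation of $u$ keeps the multiplier $\lambda_t/\eta$ of the subproblem below $10/\eta$, so the iterate moves away at almost full speed.

**Remark 4.1 (Scope of the lower bounds).**

1. Curvature is essential. If $\ell_g=0$ and $x^0\in\mathcal C$, then Theorem 4.1 with $\eta=\alpha=T^{-1/2}$ gives the rate $\mathcal O(T^{-1/2})$.
2. The hard problems depend on $T$, and Theorem 4.3 concerns a selected starting point. What they exclude is a faster bound in terms of the constants of Assumption 1 and the radius of $\mathcal C$, which is the type of bound known for CGM with a ball.
3. For one fixed problem with bounded $\mathcal C$, the quantity $U=L_F+\alpha\sup\{\operatorname{dist}(x,\mathcal C)\mid\mathcal V(x)\le1\}$ is finite. From a feasible start, (5) and (6) give $\mathcal V(x^t)\le\eta\max\{L_gU,\ell_gU^2/(2\alpha)\}$ by induction, provided this bound is at most $1$. Omitting the ball is therefore harmless for sufficiently small steps, but $U$ is unbounded over $\mathcal P$.

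## 5 CGM with Normalized Step Sizes

By (6), large velocities damage feasibility. By (4), they also improve the gap. We can therefore shorten the step when the velocity is large without losing optimality.

> **Algorithm 1: Normalized CGM (CGM-N)**
>
> 1. Choose $y^0\in\mathbb R^n$ and a horizon $T$.
> 2. For $k=0,\dots,T-1$, set $y^{k+1}=y^k+d^k$, where $d^k$ is the element of least norm in $V_1(y^k)$. Set $x^0=\frac1T\sum_{k<T}y^k$.
> 3. For $t=0,\dots,T-1$, compute $v^t$ from (2) with $\alpha_t=1$, and set
> $$\eta_t=\frac{1}{\sqrt T\,(1+\|v^t\|^2)},\qquad x^{t+1}=x^t+\eta_tv^t.$$
> 4. Return $\hat x=\sum_{t<T}\eta_tx^t\big/\sum_{t<T}\eta_t$.

Step 2 is CGM with $F=0$, a version of Polyak's step [P69] for several constraints. It can be skipped when $y^0\in\mathcal C$, since then $x^0=y^0$.

**Theorem 5.1 (Convergence Rates).** Under Assumption 1, let $D=\operatorname{dist}(y^0,\mathcal C)$. Every $z\in\{x^0,\dots,x^T,\hat x\}$ satisfies

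$$\mathcal V(z)\le\beta:=\frac{\max\{\sqrt2L_gD,\ L_g/2,\ \ell_g/2\}}{\sqrt T}.$$

For every $x\in\mathcal C$ with $\|x-y^0\|^2\le\sqrt T/2$,

$$\langle F(x),\hat x-x\rangle\le\frac{L_F^2+(1+4L_F^2)\|x-y^0\|^2}{2\sqrt T}.$$

*Proof.* Apply Lemma 2.2 to Step 2, with $L_F=0$ and $\eta=\alpha=1$. It gives $\sum_k\|d^k\|^2\le2D^2$ and, after averaging, $\|x^0-x\|\le\|y^0-x\|$ for all $x\in\mathcal C$. Since $d^k\in V_1(y^k)$, we have $\mathcal V(y^k)\le L_g\|d^k\|$. Convexity and the Cauchy–Schwarz inequality then give $\mathcal V(x^0)\le\beta$.

In Step 3, $\eta_t\|v^t\|\le1/(2\sqrt T)$ and $\eta_t\|v^t\|^2\le1/\sqrt T$. If $g_i(x^t)\le\beta$, then (6) yields

$$g_i(x^{t+1})\le\max\Big\{\frac{L_g}{2\sqrt T},\ (1-\eta_t)\beta+\eta_t\frac{\ell_g}{2\sqrt T}\Big\}\le\beta.$$

The feasibility bound follows by induction and convexity.

Let $S=\sum_{t<T}\eta_t$. The step size rule gives $\sum_{t<T}\eta_t\|v^t\|^2=\sqrt T-S$. Put $\lambda=2\|x-y^0\|^2/\sqrt T\in[0,1]$, and bound the minimum in (4) by the combination of its two entries with weights $1-\lambda$ and $\lambda$. Using monotonicity and $\eta_t\le T^{-1/2}$, summation gives

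$$S\langle F(x),\hat x-x\rangle\le\frac{\|x-y^0\|^2}{2}+\frac{SL_F^2}{2\sqrt T}+\lambda S\Big(L_F^2+\frac14\Big)-\frac{\lambda\sqrt T}{4}.$$

The first and last terms cancel. Dividing by $S$ completes the proof. $\square$

The restriction on $x$ excludes only points for which the bound would exceed $1/4$. On $\mathcal P$, for $T\ge4$, the theorem gives $\mathcal G(\hat x)\le3/\sqrt T$ and $\mathcal V(\hat x)\le1/(2\sqrt T)$. By Corollary 4.1, no schedule attains this order.

## 6 Sharpness of the Known Feasibility Rates

Theorem 3.1 also applies to the three algorithms of [ZCMY25]. We again write $x=(h,a,u)\in\mathbb R\times\mathbb R\times\mathbb R^T$, and we put $\mathbf e=(1,0,0)$. Define

$$\pi_{s,t}=\prod_{j=s+1}^{t-1}(1-\theta_j),\qquad E_t=\sum_{s=1}^{t-1}\theta_s^2\,\pi_{s,t}(1-\pi_{s,t}).$$

**Theorem 6.1 (Accumulated Violation).** Let $T\ge3$, $R\ge1$, $\alpha_t\equiv\alpha$ and $R^2\theta_t\le1$ for all $t$. Suppose $F(x)=\alpha(x-R\mathbf e)$ on $\mathcal B(R\mathbf e,R)$. Then there are convex, $1$-Lipschitz and $1$-smooth constraints with $0\in\mathcal C\subseteq\mathcal B(0,1)$ such that the CGM iterates from $0$ stay in $\mathcal B(0,R)$, and every convex combination of them satisfies

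$$\mathcal V\Big(\sum_{t=0}^Tw_tx^t\Big)\ge\frac{R^2}{36}\sum_{t=0}^Tw_tE_t.$$

*Proof.* Let $x^0=0$ and $x^1=\theta_0R\mathbf e$. For $t\in[T-1]$, set

$$x^{t+1}=(1-\theta_t)x^t+\theta_tz^t,\qquad z^t=\big(\zeta_t,\ b_t,\ \tfrac R3\mathbf e_t\big),\qquad b_t=\tfrac12\|u^t\|^2,$$

where $\zeta_t\in(0,R/2]$ solves $\zeta_t(R-\zeta_t)=R^2/9+b_t^2$. Since $u^t\perp\mathbf e_t$,

$$\|u^{t+1}\|^2=(1-\theta_t)^2\|u^t\|^2+R^2\theta_t^2/9.\tag{10}$$

By induction, $\|u^t\|^2\le1/9$ and $b_t\le1/18$. Thus $\zeta_t$ exists and $\zeta_t\ge R/9>b_t$. It follows that $0\le a^t<h^t$ for $t\ge1$.

The choice of $\zeta_t$ means that $\langle R\mathbf e-z^t,z^t\rangle=0$. Hence all iterates lie in the ball with diameter $[0,R\mathbf e]$, which is contained in $\mathcal B(0,R)\cap\mathcal B(R\mathbf e,R)$. We therefore have $v^t=\alpha(z^t-x^t)$ and $p^t=\alpha(R\mathbf e-z^t)$, and so

$$-\langle p^t,v^t\rangle=\alpha\langle p^t,x^t\rangle=\alpha^2\big((R-\zeta_t)h^t-b_ta^t\big)>0.$$

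This is (7).

Let $\phi(x)=a+\psi(\|u\|)$ and $g_0=\phi/2$. Then

$$\phi(x^t)+\langle\nabla\phi(x^t),z^t-x^t\rangle=b_t-\tfrac12\|u^t\|^2=0,$$

which gives (8). Each step introduces a new coordinate, so the iterates are linearly independent and Theorem 3.1 applies.

Since $\phi$ is quadratic for $\|u\|\le1$,

$$\phi(x^{t+1})=(1-\theta_t)\phi(x^t)+\frac{\theta_t^2}{2}\Big(\frac{R^2}{9}+\|u^t\|^2\Big),\qquad\phi(x^1)=0.$$

Unrolling this recursion and (10) gives $a^t=\phi(x^t)-\frac12\|u^t\|^2\ge R^2E_t/18$. The conclusion follows from $g_0(x)\ge a/2$. $\square$

**Corollary 6.1 (Sharpness).** The worst-case violation is $\Omega(\log T/T)$ for Algorithm 1 of [ZCMY25] with either step size in (a), and for their Algorithm 2 in (b). It is $\Omega(\log^{3/2}T/\sqrt T)$ for their Algorithm 3 in (c). These bounds hold for the last iterate and for the averages analyzed there, on problems whose constants are bounded independently of $T$.

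*Proof.* If $\theta_t=1/(t+c)$, then $\pi_{s,t}=(s+c)/(t+c-1)$, and so

$$E_t\ge\frac{\log\frac{t+c}{c+1}-1}{t+c-1}.$$

If $\theta_t\equiv\theta$, then

$$E_t\ge\theta\Big(1-(1-\theta)^{t-1}-\frac1{2-\theta}\Big).$$

When $\theta\to0$ and $\theta T\to\infty$, the latter is at least $\theta/3$ for all $t\ge T/3$ and large $T$. Each output in question puts at least half its weight on the indices $t\ge T/3$ when $T$ is large.

For (a) and (b), take $R=\alpha=1$ and $F=\nabla f$ with $f(x)=\frac12\|x-\mathbf e\|^2$, so that $\mu=\kappa=1$. The three step size rules give $\theta_t=1/(t+1)$, $\theta_t=\log T/T$ and $\theta_t=1/(t+8)$. In each case, Theorem 6.1 yields a violation of $\Omega(\log T/T)$.

For (c), take $L_F=D_0=1$ and $R=D_T$, and let $F$ be the gradient of $R\,\psi(\|x-R\mathbf e\|/R)$. Then $\alpha=1/R$ and $R^2\theta=D_T^{3/2}/(10\sqrt T)$, which is at most $1$ for large $T$. The iterates of Theorem 6.1 stay in $\mathcal B(0,D_T)$, so the auxiliary constraint is never violated and does not alter them. The violation is $\Omega(R^2\theta)=\Omega(\log^{3/2}T/\sqrt T)$. $\square$

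## 7 Conclusions

For monotone VIs, removing the auxiliary ball lowers the best worst-case rate of CGM with predetermined parameters to $\Theta(T^{-1/3})$. Normalizing the step by the squared velocity recovers $\mathcal O(T^{-1/2})$ without a ball. The realization theorem behind the lower bound also shows that the feasibility rates of [ZCMY25] are exact in order for their algorithms. We have not determined whether the lower bound for arbitrary schedules holds in a fixed dimension, or whether a single problem with an unbounded feasible set can force slow convergence for infinitely many horizons.

## References

[ASAA26] M. S. Alkousa, F. S. Stonyakin, B. A. Alashqar and S. S. Ablaev. Mirror descent-type algorithms for the variational inequality problem with functional constraints. arXiv:2605.16262, 2026.

[BDGST18] A. Bayandina, P. Dvurechensky, A. Gasnikov, F. Stonyakin and A. Titov. Mirror descent and convex optimization problems with non-smooth inequality constraints. In *Large-Scale and Distributed Optimization*, Springer, 2018.

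[DT14] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.

[KMM23] P. Kolev, G. Martius and M. Muehlebach. Online learning under adversarial nonlinear constraints. *NeurIPS*, 2023.

[LY75] T.-Y. Li and J. A. Yorke. Period three implies chaos. *Amer. Math. Monthly* 82, 1975.

[MJ22] M. Muehlebach and M. I. Jordan. On constraints in first-order optimization: a view from non-smooth dynamical systems. *J. Mach. Learn. Res.* 23, 2022.

[NY83] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[P67] B. T. Polyak. A general method for solving extremal problems. *Soviet Math. Dokl.* 8, 1967.

[P69] B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.

[THG17] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.

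[YJSY26] Y. Yao, L. O. Jolaoso, Y. Shehu and J.-C. Yao. Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981, 2026.

[ZCMY25] D. Zhou, H. Chen, S. Ma and J. Yang. On the convergence of constrained gradient method. arXiv:2511.17430, 2025.

[ZHM25] L. Zhang, N. He and M. Muehlebach. Primal methods for variational inequality problems with functional constraints. *Math. Program.*, 2025; arXiv:2403.12859.
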